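\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage{array}
\usepackage{cite}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{fact}[lem]{Fact}
\newenvironment{restated}[2]{\par\smallskip\noindent\textbf{#1~\ref{#2}} (restated)\textbf{.}\ \itshape}{\par\smallskip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\newcolumntype{R}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Simple Proof of the 1.45 Approximation Ratio for Scheduling Unrelated Crowd Workers with Contact Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the minimization of total weighted completion time on unrelated crowd workers, each of which adds its own contact delay to the tasks it performs. For positive integer service times and a polynomially bounded time horizon, Chen showed that the time-indexed LP can be rounded in polynomial time so that the expected completion time of every task is at most $1.45$ times its LP value. That proof depends on the strong negative correlation scheme of Im and Li and on its partly numerical analysis. We prove the same per-task guarantee, under the same assumptions, with a different and more elementary algorithm. The tasks are divided into classes whose weights agree within a factor of two, and each class is rounded independently by the bipartite matching procedure of Shmoys and Tardos. A variance estimate with two cases, both checked by hand, gives the ratio $17/12<1.417$ for the weighted sum. A standard reweighting argument then gives $17/12+\epsilon$ for every task, and $\epsilon=1/30$ yields $1.45$. The only results used without proof are the textbook decompositions of fractional bipartite matchings and of fractional interval packings.
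\end{abstract}

\section{Introduction}\label{sec:introduction}
In mobile crowdsourcing, a requester with more tasks than it can process passes them to other mobile users, called crowd workers. In a mobile social network, tasks and results can be exchanged only when two users meet. A good assignment must therefore take into account both how quickly a crowd worker performs a task and how long it takes to reach that crowd worker.

Chen~\cite{Chen2026} models this situation as scheduling on unrelated machines with additive delays. Task $j$ needs service time $p_{ij}$ on crowd worker $i$, every task given to $i$ is delayed by a further $\Phi_i$, and the goal is to minimize $\sum_j w_jC_j$, where $w_j$ is the weight and $C_j$ the completion time of task $j$. The main theorem of~\cite{Chen2026} provides a randomized rounding of the time-indexed LP, called RTS, that satisfies
\begin{equation}\label{eq:goal}
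E[C_j]\leq 1.45\,C_j^{*}\qquad\text{for every task } j,
\end{equation}
where $C_j^*$ is the completion time of $j$ in the LP solution. Any rounding that preserves the assignment probabilities of the LP pays exactly the LP's contact delays in expectation. The difficulty of~(\ref{eq:goal}) thus lies in the problem without delays, for which~\cite{Chen2026} invokes Im and Li~\cite{Im2023}. This paper obtains~(\ref{eq:goal}) by a short argument that includes that part.

\subsection{Related Work}
For unrelated machines without delays, assigning the tasks independently according to a linear or convex relaxation gives the ratios $1.5+\epsilon$~\cite{Schulz2002} and $1.5$~\cite{Skutella2001}. Better ratios have come from two lines of work:
\begin{itemize}
\item \textbf{Strong negative correlation (SNC):} Bansal \textit{et al.}~\cite{Bansal2021} went below $1.5$ with a rounding under which no two tasks are positively correlated on a machine, and tasks in a common group are strongly negatively correlated. The ratio was lowered to $1.5-\frac{1}{6000}$ by Li~\cite{Li2020}, to $1.488$ by Im and Shadloo~\cite{Im2020}, to $1.45$ by Im and Li~\cite{Im2023}, to $1.398$ by Harris~\cite{Harris2025}, and to $1.387$ by Harris \textit{et al.}~\cite{Harris2026}. The algorithm of Im and Li forms its groups from random time windows and offsets. It then samples, marks and pairs candidate edges, and cuts the resulting paths and cycles into segments. Tasks that lie mostly on one machine are treated separately, and some constants are obtained numerically.

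\item \textbf{Iterative rounding of weight classes:} Li~\cite{Li2025} divided the tasks into randomly shifted geometric weight classes and rounded the classes independently, using a new iterative procedure on marked and unmarked edges. The resulting ratio is $1.36+\epsilon$, which Tong and Xu~\cite{Tong2026} improved to $1.3168+\epsilon$. Both analyses are computer-assisted.
\end{itemize}

The rounding that we apply within a class was designed by Shmoys and Tardos~\cite{Shmoys1993} for the generalized assignment problem. Kalaitzis \textit{et al.}~\cite{Kalaitzis2017} applied it, without classes, to weighted completion time in the special case of uniform Smith ratios, where it gives a $1.21$-approximation.

\subsection{Our Contributions}
We assume throughout that the service times are positive integers and that the horizon $T$ of the LP is polynomially bounded, which is the setting of RTS. The results, and the earlier ideas behind each, are as follows.

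\begin{itemize}
\item \textbf{Ratio $17/12$ from bipartite matchings (Theorem~\ref{thm:CMS}).} Applying the Shmoys--Tardos rounding independently to the weight classes $[2^k,2^{k+1})$ loses a factor of at most $17/12$ in the expected weighted sum. The closest earlier work is Li~\cite{Li2025}. From it we take the independent weight classes and the expression of the cost through squared prefix weights, a form of which already appears in~\cite{Bansal2021}. Our lower bound on the LP is a case of~\cite[Theorem~3.1]{Tong2026}. We prove each of these ingredients in the few lines needed. To our knowledge, the new step is Lemma~\ref{lem:upper}, which shows that it suffices to control the \emph{number} of tasks that a crowd worker receives from each prefix of a class. The correlations within a class may otherwise be arbitrary, and no random shift is needed.

\item \textbf{Ratio $1.45$ for every task (Theorem~\ref{thm:main}).} Repeating this rounding with adaptively chosen weights gives $E[C_j]\leq(17/12+\epsilon)C_j^*$ for all tasks, and hence~(\ref{eq:goal}). The passage from all weighted sums to all coordinates is the idea of Carr and Vempala~\cite{Carr2002}; see~\cite{Kraft2014} for a version without the ellipsoid method. We carry it out with the potential function used in Blackwell's approachability theorem~\cite{Blackwell1956}.

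\item \textbf{A deterministic version (Corollary~\ref{cor:det}).} For the weighted sum, the method of conditional expectations gives the ratio $17/12$ deterministically.
\end{itemize}

We prove the guarantee of~\cite{Chen2026} by replacing RTS, not by reanalyzing it. Our ratio is also not the best known; the gain is in the simplicity of the proof. Table~\ref{tab:comparison} sets the approaches side by side.

\begin{table}[!t]
\caption{Ingredients of the Proofs of Ratio at Most $1.45$}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|R{0.95in}|R{1.2in}|R{1.2in}|R{1.25in}|R{1.2in}|}
\hline
 & Im and Li~\cite{Im2023}; Chen~\cite{Chen2026} & Harris~\cite{Harris2025} & Li~\cite{Li2025}; Tong and Xu~\cite{Tong2026} & This paper\\
\hline
Ratio for $\sum_j w_jC_j$ & $1.45$ & $1.398$ & $1.36+\epsilon$; $1.3168+\epsilon$ & $17/12$\\
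\hline
Rounding & SNC by pairing and segments & SNC by correlated exponentials & Iterative, with marked edges & One bipartite matching per class\\
\hline
Random shift & Yes & Yes & Yes & No\\
\hline
Estimates & Partly numerical & Numerical & Computer-assisted & Quadratic inequalities, by hand\\
\hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and the LP. Section~\ref{sec:CMS} describes the matching-based rounding, Section~\ref{sec:RCMS} derives the per-task guarantee from it, and Section~\ref{sec:det} gives the deterministic version. Section~\ref{sec:conclusion} discusses limitations. The two theorems are proved in full in Appendices~\ref{app:CMS} and~\ref{app:RCMS}.

\section{Notation and Preliminaries}\label{sec:prelim}
Let $\mathcal{M}$ be a set of $m$ crowd workers and $\mathcal{J}$ a set of $n$ tasks. Crowd worker $i$ has a contact delay $\Phi_i\geq0$. Task $j$ has a weight $w_j\geq0$ and a service time $p_{ij}$ on crowd worker $i$. The $p_{ij}$ are positive integers. This is assumed in~\cite{Im2023} and is implicit in RTS, which uses unit time steps and draws offsets from $[0,p_{ij})$.

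A schedule consists of an assignment $\sigma:\mathcal{J}\to\mathcal{M}$ and an order of the tasks on each crowd worker. Let $P_j$ be the total service time of task $j$ and its predecessors on $\sigma(j)$. The completion time of $j$ is
\[
C_j=\Phi_{\sigma(j)}+P_j .
\]
For positive weights, the \emph{Smith order}~\cite{Smith1956} on crowd worker $i$ is the order of non-decreasing $p_{ij}/w_j$. We write $u_+=\max\{u,0\}$.

Let $T$ be an integer such that some optimal schedule has $P_j\leq T$ for all $j$, for instance $T=\sum_j\max_i p_{ij}$. Running times are polynomial in the input size and $T$; like~\cite{Chen2026}, we take $T$ to be polynomially bounded. The time-indexed LP has a variable $x_{ijs}\geq0$ for every $i\in\mathcal{M}$, $j\in\mathcal{J}$ and integer start time $0\leq s\leq T-p_{ij}$:
\begin{subequations}\label{LP}
\begin{align}
\text{min}\quad & \sum_{j}w_j\sum_{i,s}x_{ijs}(\Phi_i+s+p_{ij}) && \notag\\
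\text{s.t.}\quad & \sum_{i,s}x_{ijs}=1, && \forall j\in\mathcal{J}, \label{LP:a}\\
& \sum_{j}\ \sum_{s:\,s<t\leq s+p_{ij}}x_{ijs}\leq1, && \forall i\in\mathcal{M},\ t\in\{1,\dots,T\}. \label{LP:b}
\end{align}
\end{subequations}
An optimal schedule gives a feasible solution of the same cost, so the LP value is at most the optimum. For a feasible rational solution $x$, define
\[
y_{ij}=\sum_s x_{ijs},\qquad P_j^*=\sum_{i,s}x_{ijs}(s+p_{ij}),\qquad C_j^*=\sum_i y_{ij}\Phi_i+P_j^* .
\]
Note that $1\leq P_j^*\leq T$.

We use two classical decompositions. They follow from the total unimodularity of bipartite incidence matrices and of interval matrices~\cite[Chapter~19]{Schrijver1986}, together with the algorithmic form of Carath\'eodory's theorem~\cite[Theorem~6.5.11]{GLS1993}.

\begin{fact}\label{fact:dec}
\textup{(a)} Suppose that the edges of a bipartite graph have non-negative rational values with sum at most $1$ at each vertex. Then one can compute in polynomial time a distribution on polynomially many matchings under which each edge is present with probability equal to its value. In particular, a vertex with sum exactly $1$ is always matched.

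\textup{(b)} Suppose that the members of a finite family of non-empty intervals have non-negative values, and that the intervals containing any given point have total value at most $1$. Then there is a random subfamily of pairwise disjoint intervals in which each member is present with probability equal to its value.
\end{fact}

\section{Randomized Approximation Algorithm with Class-wise Matching}\label{sec:CMS}
This section assumes that all weights are positive. For $k\in\mathbb{Z}$, \emph{class} $k$ is the set
\[
\mathcal{K}_k=\{j\in\mathcal{J}:2^k\leq w_j<2^{k+1}\}.
\]
The \emph{Class-wise Matching Scheduling} (CMS) algorithm is shown in Algorithm~\ref{alg:CMS}.

\begin{algorithm}[ht]
\caption{The CMS Algorithm}
\label{alg:CMS}
\begin{algorithmic}[1]
\REQUIRE A feasible solution $x$ of LP~(\ref{LP}) and positive weights $w$
\FOR{each non-empty class $\mathcal{K}_k$, independently}
  \STATE For each crowd worker $i$, lay out the tasks $j\in\mathcal{K}_k$ as consecutive segments of lengths $y_{ij}$, starting at $0$, in non-increasing order of $p_{ij}/w_j$. Call the intervals $[0,1),[1,2),\dots$ of this layout the \emph{slots} of $i$. \label{line:slots}
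  \STATE Join each task $j\in\mathcal{K}_k$ to every slot that one of its segments overlaps in positive length. The value of the edge is the length of the overlap. \label{line:graph}
  \STATE Draw a matching by Fact~\ref{fact:dec}(a). For $j\in\mathcal{K}_k$, let $\sigma(j)$ be the crowd worker whose slot is matched to $j$. \label{line:draw}
\ENDFOR
\STATE Sequence the tasks of every crowd worker in Smith order.
\end{algorithmic}
\end{algorithm}

Lines~\ref{line:slots}--\ref{line:draw} are the rounding of Shmoys and Tardos~\cite{Shmoys1993}, with the slots filled in reverse Smith order. The edge values sum to at most $1$ at every slot and, by~(\ref{LP:a}), to exactly $1$ at every task. Hence every task is matched, and task $j$ goes to crowd worker $i$ with probability $y_{ij}$. A crowd worker needs at most $n$ slots per class, so the running time is polynomial.

\begin{thm}\label{thm:CMS}
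For every feasible solution $x$ of LP~(\ref{LP}) and all positive weights $w$, the CMS algorithm satisfies $\Pr[\sigma(j)=i]=y_{ij}$ for all $i$ and $j$, and
\[
E\Big[\sum_j w_jP_j\Big]\leq\frac{17}{12}\sum_j w_jP_j^* .
\]
\end{thm}

Appendix~\ref{app:CMS} contains the proof. The cost on a crowd worker is an integral over the prefixes of the reverse Smith order. For each prefix, the algorithm and the LP differ only through the variance of the total weight taken from that prefix. Under CMS this variance is a sum over the classes, and there are two cases. A class with fractional count below one supplies at most one task, so its variance is known exactly. Any other class supplies $\nu$ or $\nu+1$ tasks of similar weight, for some fixed $\nu\geq 1$, so its total weight stays in a bounded range.

\section{Randomized Algorithm with a Per-Task Guarantee}\label{sec:RCMS}
Theorem~\ref{thm:CMS} holds for all positive weights with the same $x$. We can therefore run CMS repeatedly with artificial weights, raising the weight of any task that finishes too late. This is the \emph{Reweighted CMS} (RCMS) algorithm, shown in Algorithm~\ref{alg:RCMS}. It does not use the true weights, which may thus be zero.

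\begin{algorithm}[ht]
\caption{The RCMS Algorithm}
\label{alg:RCMS}
\begin{algorithmic}[1]
\REQUIRE A feasible solution $x$ of LP~(\ref{LP}) and $\epsilon\in(0,1]$
\STATE Set $N\leftarrow\lceil 4n^3T^2/\epsilon^2\rceil$ and $q_j^{(1)}\leftarrow1$ for all $j\in\mathcal{J}$.
\FOR{$t=1,\dots,N$}
  \STATE Run CMS on $x$ with the weights $q^{(t)}$ and fresh randomness. Let $\Lambda^{(t)}$ be the resulting schedule and $P_j^{(t)}$ the value of $P_j$ in it.
  \STATE For all $j\in\mathcal{J}$, set $d_j^{(t)}\leftarrow P_j^{(t)}-\frac{17}{12}P_j^*$ and $q_j^{(t+1)}\leftarrow\max\{1,\,q_j^{(t)}+d_j^{(t)}\}$. \label{line:update}
\ENDFOR
\RETURN $\Lambda^{(t)}$ for an independent, uniformly random $t\in\{1,\dots,N\}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let the service times be positive integers, let $x$ be a feasible solution of LP~(\ref{LP}), and let $\epsilon\in(0,1]$. The RCMS algorithm runs in time polynomial in the input size, $T$ and $1/\epsilon$, and
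\[
E[C_j]\leq\Big(\frac{17}{12}+\epsilon\Big)C_j^*\qquad\text{for every task } j.
\]
For $\epsilon=1/30$ this reads $E[C_j]\leq1.45\,C_j^*$, and with an optimal $x$ the expected approximation ratio is at most $1.45$.
\end{thm}

Appendix~\ref{app:RCMS} contains the proof. The weight of a task bounds its accumulated excess $\sum_t d_j^{(t)}$, and Theorem~\ref{thm:CMS} implies that the expected weights grow at most like $\sqrt N$. The expected excess in a random round is therefore small.

\section{Deterministic Algorithm with Class-wise Matching}\label{sec:det}
For the weighted sum, a single run of CMS is enough, and its randomness is easily removed.

\begin{cor}\label{cor:det}
For positive integer service times, a schedule whose total weighted completion time is at most $17/12$ times the optimal value of LP~(\ref{LP}) can be computed deterministically in time polynomial in the input size and $T$.
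\end{cor}
\begin{proof}
Tasks of weight zero can be placed last at no cost, so we discard them and restrict an optimal $x$ to the others. By Theorem~\ref{thm:CMS}, CMS has $E[\Phi_{\sigma(j)}]=\sum_iy_{ij}\Phi_i$, and hence $E[\sum_jw_jC_j]\leq\frac{17}{12}\sum_jw_jC_j^*$. Under the Smith order, $\sum_jw_jC_j$ is a sum of terms that each depend on the assignment of at most two tasks. The classes choose independently from explicit lists of polynomially many matchings. Thus the expected cost, given the choices of some classes, can be computed in polynomial time. Fix the matchings class by class, each time minimizing this conditional expectation; it never increases.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
The per-task ratio $1.45$ for unrelated crowd workers with contact delays can be proved without strong negative correlation and without numerical verification. Bipartite matchings within weight classes, one variance estimate and a reweighting argument suffice.

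The approach has two limitations. First, the per-task guarantee uses many runs of CMS, and we have made no attempt to reduce their number. Second, the classes must be the same on all crowd workers. The argument therefore does not cover worker-dependent weights, which lie outside the model of~\cite{Chen2026} but can be handled by the SNC-based algorithms.

\appendix

\section{Proofs for Section~\ref{sec:CMS}}\label{app:CMS}
Fix a crowd worker $i$. We represent a multiset of tasks by its multiplicity vector $z\in\mathbb{Z}_{\geq0}^{\mathcal{J}}$. Let $\cost_i(z)$ be the minimum total weighted completion time of this multiset on $i$, without the contact delay. For $\theta\geq0$, define
\[
S_\theta=\{j\in\mathcal{J}:p_{ij}/w_j>\theta\},\qquad W_\theta(z)=\sum_{j\in S_\theta}w_jz_j .
\]
The first lemma is Smith's rule~\cite{Smith1956} combined with the prefix formula of~\cite{Bansal2021,Li2025}.

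\begin{lem}\label{lem:cost}
The Smith order attains $\cost_i(z)$, and
\[
\cost_i(z)=\frac12\int_0^\infty\Big(W_\theta(z)^2+\sum_{j\in S_\theta}w_j^2z_j\Big)\,d\theta .
\]
\end{lem}
\begin{proof}
Treat the copies as distinct tasks and let $r_j=p_{ij}/w_j$. Idle time does not help. Without it, task $j$ contributes $w_jp_{ij}=w_j^2r_j$, and a pair in which $j$ precedes $j'$ contributes $w_{j'}p_{ij}=w_jw_{j'}r_j$. The Smith order minimizes all pair terms simultaneously, so
\[
\cost_i(z)=\sum_jw_j^2r_j+\sum_{\{j,j'\}}w_jw_{j'}\min\{r_j,r_{j'}\},
\]
where the sums range over the copies and over unordered pairs of distinct copies. Expanding $W_\theta(z)^2$ and integrating gives the same expression, because $j,j'\in S_\theta$ exactly when $\theta<\min\{r_j,r_{j'}\}$.
\end{proof}

Now fix $\theta$ as well, write $S=S_\theta$ and $W=W_\theta$, and define
\[
L=\sum_{j\in S}y_{ij}w_j,\qquad Q=\sum_{j\in S}y_{ij}w_j^2,\qquad D=\sum_{j\in S}y_{ij}(w_j-L)_+^2 .
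\]
The next two lemmas bound the variance of $W$ from below for the LP and from above for CMS. The lower bound is the case $\gamma=1$ of~\cite[Theorem~3.1]{Tong2026}, written for multisets.

\begin{lem}\label{lem:lower}
If $Z$ is a random multiset with $E[Z_j]=y_{ij}$ for all $j$, then $\Var W(Z)\geq D$.
\end{lem}
\begin{proof}
The function $u\mapsto(u-L)_+^2$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Hence $(W(Z)-L)^2\geq\sum_{j\in S}Z_j(w_j-L)_+^2$. Take expectations and use $E[W(Z)]=L$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $X$ be the indicator vector of the tasks that CMS assigns to crowd worker $i$. Then
\[
12\Var W(X)\leq 5L^2+5Q+17D .
\]
\end{lem}
\begin{proof}
The tasks of $S\cap\mathcal{K}_k$ occupy an initial part $[0,\mu_k)$ of the layout of class $k$ on $i$. Let $\nu_k=\lfloor\mu_k\rfloor$. The first $\nu_k$ slots are full, hence always matched, and they are adjacent only to tasks of $S\cap\mathcal{K}_k$. These tasks are adjacent to no slot of $i$ beyond the first $\nu_k+1$. Therefore
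\begin{equation}\label{eq:count}
\text{crowd worker $i$ always receives $\nu_k$ or $\nu_k+1$ tasks of $S\cap\mathcal{K}_k$.}
\end{equation}

If $L=0$, then $W(X)=0$ and there is nothing to prove. Otherwise, since the inequality is homogeneous, we may divide all weights by $L$, keeping $S$, $X$ and the classes unchanged. Then $L=1$, and the weights of class $k$ lie in an interval $[a_k,2a_k)$ with $a_{k+1}=2a_k$. Let $\chi_k=1$ if this interval meets $[\frac47,\frac{16}7]$, and let $\chi_k=0$ otherwise. As $\frac{16}{7}=2^2\cdot\frac47$, we have $\sum_k\chi_k=3$.

Let $Y_k$, $L_k$, $Q_k$ and $D_k$ be the parts of the sums $W(X)$, $L$, $Q$ and $D$ that come from $S\cap\mathcal{K}_k$. Thus $E[Y_k]=L_k\leq1$. We claim that
\begin{equation}\label{eq:class}
12\Var Y_k\leq 5Q_k+17D_k+4L_k+\tfrac13\chi_k .
\end{equation}
The $Y_k$ are independent, so summing~(\ref{eq:class}) over $k$ gives $12\Var W(X)\leq5Q+17D+4+1$, which is the lemma. It remains to prove the claim.

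\textit{Case 1 ($\nu_k\geq1$).} Write $a=a_k$ and $b=\nu_ka\geq a$. By~(\ref{eq:count}),
\[
b\leq Y_k\leq 2b+2a\leq 3b+a .
\]
Expanding $E[(Y_k-b)(3b+a-Y_k)]\geq0$ gives $\Var Y_k\leq(L_k-b)(3b+a-L_k)$; this is the Bhatia--Davis inequality~\cite{Bhatia2000}. Apply $4uv\leq(u+v)^2$ with $u=3(L_k-b)$ and $v=3b+a-L_k$. Since $a\leq L_k\leq1$ and $aL_k\leq Q_k$, we obtain
\[
12\Var Y_k\leq(2L_k+a)^2\leq4L_k+5aL_k\leq4L_k+5Q_k .
\]

\textit{Case 2 ($\nu_k=0$).} By~(\ref{eq:count}), at most one task contributes to $Y_k$, so $\Var Y_k=Q_k-L_k^2$. For $w>0$ let $f(w)=7w^2-17(w-1)_+^2$. Then
\[
f(w)\leq8w\quad\text{for all } w,\qquad\qquad f(w)\leq4w\quad\text{for } w\notin[\tfrac47,\tfrac{16}7].
\]
For $w\leq1$, both bounds are clear from $f(w)=7w^2$. For $w>1$, we have
\[
8w-f(w)=10\big(w-\tfrac{13}{10}\big)^2+\tfrac1{10},\qquad 4w-f(w)=10\big(w-\tfrac32\big)^2-\tfrac{11}2 .
\]
The first expression is always positive. The second is positive for $w\geq\frac94$, and $\frac{16}7>\frac94$.

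Multiplying the bound on $f(w_j)$ by $y_{ij}$ and summing over $j\in S\cap\mathcal{K}_k$ gives $7Q_k-17D_k\leq4L_k+4\chi_kL_k$. Hence
\[
12\Var Y_k=12Q_k-12L_k^2\leq5Q_k+17D_k+4L_k+\big(4\chi_kL_k-12L_k^2\big).
\]
The last term is at most $\frac13\chi_k$, because $4L_k-12L_k^2=\frac13-12(L_k-\frac16)^2$. (A tangent-line bound of this kind is also used in~\cite{Tong2026}.) This proves~(\ref{eq:class}).
\end{proof}

\begin{restated}{Theorem}{thm:CMS}For every feasible solution $x$ of LP~(\ref{LP}) and all positive weights $w$, the CMS algorithm satisfies $\Pr[\sigma(j)=i]=y_{ij}$ for all $i$ and $j$, and $E[\sum_jw_jP_j]\leq\frac{17}{12}\sum_jw_jP_j^*$.
\end{restated}
\begin{proof}[Proof of Theorem~\ref{thm:CMS}]
The assignment probabilities were verified in Section~\ref{sec:CMS}. Fix a crowd worker $i$, and associate with each pair $(j,s)$ the interval $(s,s+p_{ij}]$ with value $x_{ijs}$. By~(\ref{LP:b}) and Fact~\ref{fact:dec}(b), there is a random family of disjoint intervals that contains the interval of $(j,s)$ with probability $x_{ijs}$. Let $Z_j$ be the number of intervals of task $j$ in this family. Then $E[Z_j]=y_{ij}$, and the family is a schedule of the multiset $Z$ on $i$. Therefore
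\begin{equation}\label{eq:LPcost}
E[\cost_i(Z)]\leq\sum_{j,s}w_jx_{ijs}(s+p_{ij}).
\end{equation}

For each $\theta$, the integrand in Lemma~\ref{lem:cost} has expectation $L^2+Q+\Var W(X)$ at $z=X$, and $L^2+Q+\Var W(Z)$ at $z=Z$. By Lemmas~\ref{lem:upper} and~\ref{lem:lower},
\[
L^2+Q+\Var W(X)\leq\frac{17}{12}\big(L^2+Q+D\big)\leq\frac{17}{12}\big(L^2+Q+\Var W(Z)\big).
\]
Integrating over $\theta$ gives $E[\cost_i(X)]\leq\frac{17}{12}E[\cost_i(Z)]$. Since CMS uses the Smith order, $\cost_i(X)=\sum_{j:\sigma(j)=i}w_jP_j$. Applying~(\ref{eq:LPcost}) and summing over $i$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:RCMS}
\begin{restated}{Theorem}{thm:main}Let the service times be positive integers, let $x$ be a feasible solution of LP~(\ref{LP}), and let $\epsilon\in(0,1]$. The RCMS algorithm runs in time polynomial in the input size, $T$ and $1/\epsilon$, and $E[C_j]\leq(\frac{17}{12}+\epsilon)C_j^*$ for every task $j$. For $\epsilon=1/30$ this reads $E[C_j]\leq1.45\,C_j^*$, and with an optimal $x$ the expected approximation ratio is at most $1.45$.
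\end{restated}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1 (growth of the weights).} CMS assigns $j$ to $i$ only if $y_{ij}>0$, which implies $p_{ij}\leq T$. Hence $0\leq P_j^{(t)}\leq nT$, and with $1\leq P_j^*\leq T$ we get $|d_j^{(t)}|\leq\frac32nT$. Line~\ref{line:update} gives $(q_j^{(t+1)})^2\leq1+(q_j^{(t)}+d_j^{(t)})^2$, so in the Euclidean norm
\[
\|q^{(t+1)}\|^2\leq\|q^{(t)}\|^2+2\sum_jq_j^{(t)}d_j^{(t)}+\tfrac{13}4n^3T^2 .
\]
Conditioned on the first $t-1$ rounds, the middle term has non-positive expectation, by Theorem~\ref{thm:CMS} with the weights $q^{(t)}$. Since $\|q^{(1)}\|^2=n$ and $N\geq4$,
\[
E\big[\|q^{(N+1)}\|^2\big]\leq n+\tfrac{13}4Nn^3T^2\leq4Nn^3T^2\leq(\epsilon N)^2 .
\]
By Jensen's inequality, $E[q_j^{(N+1)}]\leq\epsilon N$ for every $j$.

\textit{Step 2 (a single task).} Line~\ref{line:update} also gives $d_j^{(t)}\leq q_j^{(t+1)}-q_j^{(t)}$. The returned schedule therefore satisfies
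\[
E[P_j]-\frac{17}{12}P_j^*=\frac1N\sum_{t=1}^NE[d_j^{(t)}]\leq\frac{E[q_j^{(N+1)}]}{N}\leq\epsilon\leq\epsilon P_j^* .
\]

\textit{Step 3 (contact delays).} Every round assigns $j$ to $i$ with probability $y_{ij}$, whatever its weights are, and so does the returned schedule. Since $\Phi_i\geq0$,
\[
E[C_j]=\sum_iy_{ij}\Phi_i+E[P_j]\leq\Big(\frac{17}{12}+\epsilon\Big)C_j^* .
\]
We have $\frac{17}{12}+\frac1{30}=1.45$. For an optimal $x$, the sum $\sum_jw_jC_j^*$ is the LP value and hence at most the optimum, which gives the approximation ratio.

\textit{Step 4 (running time).} If $\Delta$ is a common denominator of the entries of $x$, then every $q_j^{(t)}$ is a multiple of $1/(12\Delta)$ in the interval $[1,1+NnT]$. Each of the $N$ runs of CMS thus takes polynomial time.
\end{proof}

\end{document}
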